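\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Lop}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\ETV}{\mathcal E_{\mathrm{TV}}}
\newcommand{\Einf}{\mathcal E_{\infty}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Lip}{Lip}

\title{Sharp Error Bounds for Path-wise Tilting\\ in Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Path-wise tilting (TACO), due to Debouchage, Wang, Ren and Buet-Golfouse, carries an entropic optimal coupling to new marginals by $1/\delta$ small reweightings, without access to the cost. Its known guarantee is a total variation error $C\delta$. That guarantee concerns an idealised scheme whose weights are computed from the exact couplings, and $C$ is triply exponential in the inverse regularization $1/\varepsilon$. We prove the bound $\mathcal O(\varepsilon^{-2}\delta)$ for Lipschitz costs, both for the idealised scheme and for the iteration that computes its weights from its own iterates. We then change the linear term of the training loss, still using one regression per step, and obtain the error $\mathcal O(\varepsilon^{-3}\delta^2)$. Matching lower bounds show that all these exponents are sharp. Finally, we bound the error of the flow matching field uniformly in space by an integrable function of the interpolation time.
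\end{abstract}

\section{Introduction}

Two entropic optimal transport (EOT) couplings with the same cost and regularization differ by a factor $e^{a(x)+b(y)}$. One coupling therefore determines the optimal coupling for other marginals, even when the cost is unknown. Debouchage, Wang, Ren and Buet-Golfouse \cite{DWRB} turn this into an algorithm, TACO. It joins the old and new marginals by a path, fits a small tilt by least squares at each of $N=1/\delta$ times, and reweights the current coupling.

Their main theorem \cite[Theorem 6.2]{DWRB} bounds the total variation (TV) error by $C_{\mathrm{global}}\delta$. It leaves two difficulties. First, the tilts in the theorem are fitted under the exact couplings, which are the unknowns of the problem. The algorithm fits them under its own iterates, so errors can feed back. Second, the proof composes a Birkhoff contraction bound, an exponential bound on the weights and a Gr\"onwall inequality. The resulting constant is $\exp\exp\exp(\mathcal O(1/\varepsilon))$, which gives little information when $\varepsilon$ is small.

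We remove both difficulties and determine the true order of the error. Let $\Lambda$ be the Lipschitz constant of the log-density of the reference coupling, so that $\Lambda=\mathcal O(1/\varepsilon)$ for a Lipschitz cost.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=1.3em,itemsep=0pt,topsep=2pt]
\item \textbf{A quadratic constant, with feedback.} With tilts fitted under the iterates, the TV error is $\mathcal O(\Lambda^2\delta)$ for every $\delta$. The idealised scheme of \cite{DWRB} satisfies the same bound, even uniformly in the log-density, once $\delta\lesssim1/(\Lambda^2\log\Lambda)$ (Theorem~\ref{thm:main}(a),(b)).
\item \textbf{Second order with one regression per step.} A corrected loss gives the error $\mathcal O(\Lambda^3\delta^2)$ in TV and $\mathcal O(\Lambda^4\delta^2)$ in the log-density, once $\delta\lesssim\Lambda^{-2}$ (Theorem~\ref{thm:main}(c)).
\item \textbf{Matching lower bounds.} Each of these orders is attained (Theorem~\ref{thm:lower}).
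\item \textbf{An integrable bound for the regression field.} The exponential blow-up at the ends of the interpolation in \cite[Theorem 6.3]{DWRB} is replaced by $(s(1-s))^{-1/2}$ (Theorem~\ref{thm:field}).
\end{itemize}

\section{Related Work}

\paragraph{Stability of entropic couplings.}
The Schr\"odinger potentials depend smoothly on the marginals \cite{CL,CCL}, with general Lipschitz bounds that are exponential in $1/\varepsilon$. Eckstein and Nutz \cite{EN} avoid exponential constants in Wasserstein stability estimates. Duan, Lyu and Powell \cite{DLP} bound the squared Hellinger distance of two couplings by the $L^1$ distance of their marginals, with a constant linear in the cost. Used in our argument, that estimate would give only the rate $\sqrt\delta$. Constants polynomial in $1/\varepsilon$ are known for Sinkhorn's algorithm when a marginal is regular on a convex set \cite{CDV}, and for empirical potentials in $L^2$ \cite{GNS}. Belomestny \cite{Bel} assumes a polynomial stability estimate in the uniform norm and verifies it for weakly interacting costs and some finite models. We prove the Lipschitz estimates we need, in the uniform norm and in TV, for all Lipschitz costs.

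\paragraph{Tilting, path following and Newton steps.}
Kholkin, Burnaev and Korotin \cite{KBK} tilt a pretrained Schr\"odinger bridge by alternating updates. Hiew, Nenna and Pass \cite{HNP} describe discrete EOT by an ODE. Our corrected step is a Newton step for the dual problem \cite{BCLW}, applied to a moving target as in time-varying optimization \cite{SMKLR}. That such a step raises the order is classical. What we add is a polynomial step size condition and the sharp constants. For a single discrete target there are fast box-constrained Newton methods \cite{CMTV}. Our subject is the error of tilting along a whole path.

\paragraph{Origins of the techniques.}
Measuring the flux through level sets goes back to elliptic theory \cite{Tal}. Its use for electrical flows on expanders \cite{KM,FKPS} is closest to Appendix~\ref{app:level}. The norm in Appendix~\ref{app:local} is of Kato type \cite{AS}, and its product estimate parallels the BMO argument for quadratic backward SDEs \cite{Tev}. The telescoping of variances in Appendix~\ref{app:global} resembles the analysis of annealing schedules \cite{SVV}. Optimal truncation of an asymptotic series is borrowed from backward error analysis \cite{BG}.

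\section{Preliminaries}

\subsection{Entropic Optimal Transport and Tilts}

As in \cite[Section 3.1]{DWRB}, $\X\subset\mathbb R^d$ is compact and convex. It has nonempty interior and diameter $D$. Densities and integrals refer to the uniform probability $\lambda$ on $\X$, or to $\lambda\otimes\lambda$. We write $\gamma(g)=\int g\gamma$.

Let $\mathcal H$ be the space of functions $(a\oplus b)(x,y)=a(x)+b(y)$ with $a,b$ continuous, under the uniform norm. Fix a reference EOT coupling with positive continuous density $\pi'$. A \emph{tilt} is a function $\pi'e^H$ with $H\in\mathcal H$. The tilts of mass one are the EOT couplings of positive continuous marginals for the same cost and the same $\varepsilon$.

For a function $g$ on $\X^2$, let $Mg=(\int g\,d\lambda(y),\int g\,d\lambda(x))$. A pair $f=(f_1,f_2)$ of continuous functions is \emph{balanced} if $\int f_1=\int f_2$, and \emph{centred} if both integrals vanish. For balanced pairs we set
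\[
\|f\|_\infty=\max_i\|f_i\|_\infty,\qquad \|f\|_1=\|f_1\|_1+\|f_2\|_1,\qquad \langle f,a\oplus b\rangle=\int af_1+\int bf_2 .
\]
Since $\osc(a\oplus b)=\osc a+\osc b$, a centred pair satisfies $|\langle f,H\rangle|\le\|f\|_\infty\|H\|_\infty$.

We use the classical solvability of the Schr\"odinger system \cite{CL,Nutz}: for every positive balanced pair $m$ there is exactly one $\Phi(m)\in\mathcal H$ with $M(\pi'e^{\Phi(m)})=m$.

For a tilt $\gamma$, the map $(a,b)\mapsto M(\gamma\,(a\oplus b))/M\gamma$ is the identity plus a compact operator, and its kernel is spanned by $(1,-1)$. By the Fredholm alternative, $H\mapsto M(\gamma H)$ is an isomorphism from $\mathcal H$ onto the balanced pairs. Its inverse $R_\gamma$ solves a regression problem:
\begin{equation}\label{eq:R}
M(\gamma\,R_\gamma f)=f,\qquad R_\gamma f=\operatorname*{arg\,min}_{H\in\mathcal H}\big\{\gamma(H^2)-2\langle f,H\rangle\big\}.
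\end{equation}
By the inverse function theorem, $\Phi$ is smooth, with derivative $R_\gamma$ at $m=M\gamma$.

\subsection{Conditional Flow Matching}

For $(X,Y)\sim\gamma$ and an independent $\Xi\sim\mathcal N(0,\sigma^2I)$, let $I_s=(1-s)X+sY+\sqrt{s(1-s)}\,\Xi$. The regression field of \cite[Theorem 6.3]{DWRB} is $\beta_s[\gamma](z)=\E_\gamma[\dot I_s\mid I_s=z]$. Eliminating $\Xi$ gives
\begin{equation}\label{eq:beta}
\beta_s[\gamma](z)=\frac{1-2s}{2s(1-s)}\,z+\E_\gamma\Big[\frac{Y}{2(1-s)}-\frac{X}{2s}\,\Big|\,I_s=z\Big].
\end{equation}

\section{Method: Three Tilting Schemes}

\subsection{Oracle Rates and Fitted Rates}

Let $m_t=(\mu_t,\nu_t)$, $t\in[0,1]$, be a path of marginals with $m_0=M\pi'$. The exact couplings $\pi_t=\pi'e^{\Phi(m_t)}$ satisfy $\dot\pi_t=\pi_tF_t$, where $F_t=R_{\pi_t}\dot m_t$. Put $\delta=1/N$ and $t_k=k\delta$. Each scheme below has the form
\[
\gamma_0=\pi',\qquad \gamma_{k+1}=\gamma_ke^{h_k}/\gamma_k(e^{h_k}),\qquad h_k\in\mathcal H .
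\]
The first two come from \cite{DWRB}:
\begin{align}
h_k&=\delta\,R_{\pi_{t_k}}\dot m_{t_k} &&\text{(oracle scheme)},\tag{O}\label{eq:O}\\
h_k&=\delta\,R_{\gamma_k}\dot m_{t_k} &&\text{(TACO)}.\tag{T}\label{eq:T}
\end{align}
Scheme \eqref{eq:O} is the one analysed there. Scheme \eqref{eq:T} is their Algorithm 1 with exact regressions and without particle mixing. Indeed, if the path is driven by velocity fields $u_t,v_t$ tangent to the boundary, then by \eqref{eq:R} the rate $h_k/\delta$ minimises their loss
\[
\E_{\gamma_k}[(a\oplus b)^2]-2\,\E_{\mu_{t_k}}[\nabla a\cdot u_{t_k}]-2\,\E_{\nu_{t_k}}[\nabla b\cdot v_{t_k}].
\]

\subsection{A Corrected Update}

Neither scheme repairs an error already present in the marginals. The third scheme aims directly at the next marginals:
\begin{equation}
h_k=R_{\gamma_k}\big(m_{t_{k+1}}-M\gamma_k\big)\qquad\text{(corrected scheme)}.\tag{C}\label{eq:C}
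\end{equation}
Equivalently, $h_k=a\oplus b$ minimises
\[
\E_{\gamma_k}\big[(a\oplus b)^2+2(a\oplus b)\big]-2\,\E_{\mu_{t_{k+1}}}[a]-2\,\E_{\nu_{t_{k+1}}}[b].
\]
This is again one regression. It involves only expectations under the current coupling and the marginals, and needs neither the cost nor gradients of $a$ and $b$.

\section{Theoretical Guarantees}

\begin{assumption}[Regularity]\label{ass}
(i) $\log\pi'$ is $\Lambda$-Lipschitz in each variable. (ii) $t\mapsto m_t$ is a $C^1$ path of pairs of probability densities in $C(\X)^2$, and for some $K\ge1$ and all $r,t\in[0,1]$,
\[
K^{-1}\le\mu_t,\nu_t\le K,\qquad \|\dot m_t\|_\infty\le K,\qquad \|\dot m_t-\dot m_r\|_\infty\le K|t-r| .
\]
\end{assumption}

Part (i) is contained in \cite[Assumption B.2]{DWRB}. For a cost $\mathsf c$ it holds with $\Lambda=2\Lip(\mathsf c)/\varepsilon+\max(\Lip\log\mu_0,\Lip\log\nu_0)$. Part (ii) follows from the bounds on the marginal path in \cite[Lemmas C.1 and F.7]{DWRB}, on which the proof there rests. We assume it directly and need no velocity fields.

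Throughout, $C$ and $c$ are positive constants that depend only on $K$, and
\[
L=1+\Lambda D,\qquad \ell=1+\log d,\qquad A=L^2\ell .
\]
We measure the error along the whole path by
\[
\ETV=\max_{k\le N}\|\gamma_k-\pi_{t_k}\|_{\mathrm{TV}},\qquad \Einf=\max_{k\le N}\|\log(\gamma_k/\pi_{t_k})\|_\infty .
\]
Note that $\ETV\le\Einf$ and $W_1(\gamma_k,\pi_{t_k})\le\sqrt2D\,\ETV$.

\begin{theorem}[Global Convergence]\label{thm:main}
Let Assumption~\ref{ass} hold.
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item Scheme \eqref{eq:T} satisfies $\ETV\le CA\delta$ for every $N$. If $A^3\delta\le c$, then also $\Einf\le CA^3\delta$.
\item Scheme \eqref{eq:O} satisfies $\Einf\le CA\delta$ if $A\log(eA)\,\delta\le c$. In particular, $\ETV\le CA\log(eA)\,\delta$ for every $N$.
\item Scheme \eqref{eq:C} satisfies $\ETV\le CA^{3/2}\delta^2$ and $\Einf\le CA^2\delta^2$ if $A\delta\le c$.
\end{enumerate}
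\end{theorem}

The proof of (a) uses no Gr\"onwall inequality. Every iterate is the exact EOT coupling of its own marginals, so it suffices to follow the marginals. Their error is controlled by the sum of the variances of the $h_k$, which a summation by parts bounds by $CL\delta$. A stability estimate in TV then costs one more factor $L\ell$.

\begin{theorem}[Sharpness]\label{thm:lower}
There are absolute constants $K_0,D_0,\Lambda_0,c_0>0$ with the following property. For every $\Lambda\ge\Lambda_0$, every $d\ge2$ and each of the three schemes, some instance of Assumption~\ref{ass} with $K\le K_0$ and $D\le D_0$ satisfies
\begin{align*}
&\liminf_{\delta\to0}\ETV/\delta\ge c_0\Lambda^2 &&\text{for \eqref{eq:O} and \eqref{eq:T}},\\
&\liminf_{\delta\to0}\ETV/\delta^2\ge c_0\Lambda^3,\qquad \liminf_{\delta\to0}\Einf/\delta^2\ge c_0\Lambda^4 &&\text{for \eqref{eq:C}}.
\end{align*}
For \eqref{eq:O} and \eqref{eq:C} this also holds when $d=1$.
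\end{theorem}

The bounds on $\Einf$ pass to the regression field.

\begin{theorem}[Convergence of the Regression Field]\label{thm:field}
Let Assumption~\ref{ass} hold and suppose $\Einf\le1$. For all $k\le N$ and $s\in(0,1)$,
\[
\sup_{z\in\mathbb R^d}\big|\beta_s[\gamma_k](z)-\beta_s[\pi_{t_k}](z)\big|\le C\Big(D+\sigma^2\Lambda+\frac{\sigma}{\sqrt{s(1-s)}}\Big)\Einf .
\]
\end{theorem}

The constant in \cite[Theorem 6.3]{DWRB} is exponential in $D^2/(\sigma^2s(1-s))$, and Remark G.6 there regards the divergence of its integral in $s$ as unavoidable. Theorem~\ref{thm:field} shows that the uniform error is integrable, with integral at most $C(D+\sigma+\sigma^2\Lambda)\Einf$.

\section{Conclusion}

In fixed dimension $d\ge2$, the worst-case discretisation error of path-wise tilting has order $\Lambda^2\delta$, whether the rates come from the exact couplings or from the iterates. Changing the linear term of the loss reduces it to $\Lambda^3\delta^2$.

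\paragraph{Discussion: Limitations.}
As in \cite{DWRB}, the regressions are exact, so sampling and network approximation errors are not covered. We do not know whether the factor $\ell$, or the logarithm in Theorem~\ref{thm:main}(b), is needed. We do not claim that the bound on $\Einf$ in part (a) is sharp. The lower bounds concern these three schemes and these two error measures, and their kernels are only log-Lipschitz. Smaller exponents may hold for smooth costs, or in $W_1$.

\appendix

\section{Stability via Level Sets}\label{app:level}

\subsection{Shells in a Convex Body}

Let $\theta=1/(25L)$. For any tilt $\gamma$, the function $x\mapsto\log\gamma(y|x)$ is $2\Lambda$-Lipschitz. Hence
\begin{equation}\label{eq:overlap}
|\gamma(y|x')-\gamma(y|x)|\le\tfrac1{10}\gamma(y|x)\qquad\text{if }|x-x'|\le\theta D,
\end{equation}
and likewise with the variables exchanged. Define
\[
p_j=(1-e^{-j\theta/2})^d,\qquad n=\big\lceil\tfrac2\theta\log(4Kd)\big\rceil\le CL\ell .
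\]
These numbers satisfy
\begin{equation}\label{eq:p}
p_n\ge1-\frac1{4K},\qquad p_{j+1}-p_j\le2(p_{j+2}-p_{j+1}),\qquad \sum_{j<n}\frac{p_{j+1}}{p_{j+2}-p_{j+1}}\le\frac{32K}{\theta^2}.
\end{equation}
The first bound is Bernoulli's inequality. For the second, put $p(u)=(1-e^{-u})^d$ and note that $e^up'(u)$ is nondecreasing. For the third, $(\log p)'(u)\ge de^{-u}$, so the $j$th term is at most $1/\log(p_{j+2}/p_{j+1})\le\frac2{\theta d}e^{(j+2)\theta/2}$. Summing this geometric series gives the claim.

For continuous $w$ on $\X$, let $z_j(w)$ be the largest $z\le\max w$ with $\lambda(w\ge z)\ge p_j$. Then $z_0(w)=\max w$, the sequence is nonincreasing, and $\lambda(w>z_j(w))\le p_j$.

\begin{lemma}[Shell inequality]\label{lem:shell}
Let $w$ and $q\ge0$ be continuous, with $|w(x')-w(x)|\le q(x)$ whenever $|x-x'|\le\theta D$. Put $\mathcal J(z)=\int q\,\one\{|w-z|\le q\}\,d\lambda$. If $z=z_j(w)$ and $z_{j+1}(w)\le z'\le z$, then
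\[
(z-z')(p_{j+2}-p_{j+1})\le\mathcal J(z).
\]
\end{lemma}

\begin{proof}
The set $S=\{w\ge z\}$ is compact and nonempty. The set $S^+=(1-\theta)S+\theta\X$ lies in $\X$, within distance $\theta D$ of $S$. By the Brunn--Minkowski inequality,
\[
1-\lambda(S^+)^{1/d}\le(1-\theta)\big(1-\lambda(S)^{1/d}\big)\le e^{-(j+2)\theta/2}.
\]
So $S^+\cap\{w\le z'\}$ has measure at least $p_{j+2}-p_{j+1}$. On this set $q\ge z-w\ge z-z'\ge0$.
\end{proof}

\subsection{Uniform Bound on the Tilting Rates}

The next estimate needs no upper bound on the marginals of $\gamma$. This is what lets us apply it to the iterates of \eqref{eq:T}.

\begin{proposition}\label{prop:inf}
Let $\gamma$ be a tilt of mass one with $M\gamma\ge\frac9{10}m$, where $m$ is a pair of probability densities with values in $[K^{-1},K]$. Then $\|R_\gamma f\|_\infty\le CA\|f\|_\infty$ for every balanced $f$.
\end{proposition}

\begin{proof}
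Let $\|f\|_\infty=1$ and write $R_\gamma f=a(x)-b(y)$. Set
\[
w_1(x)=\E_\gamma[b(Y)\mid x],\qquad q_1(x)=\tfrac14\E_\gamma\big[|b(Y)-w_1(x)|\mid x\big],
\]
and define $w_2(y),q_2(y)$ in the same way from $a(X)$. Since $M\gamma\ge1/(2K)$, equation \eqref{eq:R} gives $|a-w_1|\le2K$ and $|b-w_2|\le2K$. By \eqref{eq:overlap}, both $(w_i,q_i)$ satisfy the hypothesis of Lemma~\ref{lem:shell}. Let $\mathcal J_i$ be the associated functions.

\smallskip\noindent\textbf{Flux through a level.} Define
\[
J(z)=\int\big(a(x)-b(y)\big)\big(\one_{a(x)>z}-\one_{b(y)>z}\big)\gamma=\int_{a>z}f_1-\int_{b>z}f_2 .
\]
The second expression gives
\begin{equation}\label{eq:Jup}
J(z)\le\lambda(w_1>z-2K)+\lambda(w_2>z-2K).
\end{equation}
In the first expression, the product of the two brackets is at least $(z-b(y))_+$ if $a(x)>z$, and at least $(b(y)-z)_+$ otherwise. Since $\E_\gamma[(b-w_1)_\pm\mid x]=2q_1$, its conditional mean given $x$ is at least $(2q_1-|w_1-z|)_+$. The same argument applies given $y$. Therefore
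\begin{equation}\label{eq:Jlow}
\mathcal J_i(z)\le2KJ(z),\qquad i=1,2.
\end{equation}

\noindent\textbf{Descent through the shells.} Let $z_j=\max_iz_j(w_i)$. If $z_j-z_{j+1}\ge2K$, then $J(z_j)\le2p_{j+1}$ by \eqref{eq:Jup}. Apply Lemma~\ref{lem:shell} and \eqref{eq:Jlow} to the index $i$ that attains $z_j$. In all cases we get
\[
z_j-z_{j+1}\le2K+\frac{4Kp_{j+1}}{p_{j+2}-p_{j+1}} .
\]
Put $z^+=z_n$. By \eqref{eq:p}, $w_1,w_2\le z^++CA$, and $\lambda(w_i\ge z^+)\ge1-\frac1{4K}$ for some $i$. The same argument for $-f$ gives a level $z^-$ with $w_1,w_2\ge z^--CA$ and $\lambda(w_{i'}\le z^-)\ge1-\frac1{4K}$ for some $i'$.

\smallskip\noindent\textbf{Comparison of the two levels.} If $i=i'$, the two sets meet and $z^+\le z^-$. If $i\ne i'$, they define two events of $\gamma$-probability at least $\frac9{10}\cdot\frac34>\frac23$, one about $X$ and one about $Y$. Their intersection has probability at least $\frac13$. Suppose $z^+-z^->4K$, and let $z$ be the midpoint. On the intersection, $a(X)$ and $b(Y)$ lie on opposite sides of $z$, at distance at least $z^+-z^--4K$. So $\frac13(z^+-z^--4K)\le J(z)\le2$.

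In every case $z^+-z^-\le4K+6$. Hence $a$ and $b$ take values in a common interval of length $CA$.
\end{proof}

\subsection{Lipschitz Stability in Total Variation}

\begin{proposition}\label{prop:tv}
Let $\pi,\gamma$ be tilts of mass one. If the first marginal $\mu$ of $\pi$ takes values in $[K^{-1},K]$, then
\[
\|\gamma-\pi\|_{\mathrm{TV}}\le CL\ell\,\|M\gamma-M\pi\|_1 .
\]
\end{proposition}

\begin{proof}
Let $\eta=\|M\gamma-M\pi\|_1$. Replace $\gamma$ by $\mu(x)\gamma(y|x)$. This moves $\gamma$ by at most $\eta$ in $L^1$, and its second marginal stays within $\eta$ of that of $\pi$. So we may assume
\[
\gamma=\pi e^{b(y)-w(x)},\qquad w(x)=\log\E_\pi[e^{b(Y)}\mid x].
\]
Put $\tau(x)=\E_\pi[(e^{b-w}-1)_+\mid x]=\E_\pi[(e^{b-w}-1)_-\mid x]\le1$. For $|x-x'|\le\theta D$, \eqref{eq:overlap} gives
\[
|e^{w(x')-w(x)}-1|=\Big|\int(e^{b(y)-w(x)}-1)\big(\pi(y|x')-\pi(y|x)\big)\,d\lambda(y)\Big|\le\frac{\tau(x)}5 .
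\]
Thus Lemma~\ref{lem:shell} applies to $w$ with $q=\tau/4$.

Let $\psi(x,z)=\E_\pi[(e^{b-w}-1)\one_{b>z}\mid x]$. This is nonnegative, because $e^{b-w}-1$ is increasing in $b$ and has conditional mean zero. Also $\int\psi(\cdot,z)\mu=\gamma(b>z)-\pi(b>z)\le\eta$. If $|w(x)-z|\le q(x)$, then $\psi(x,z)\ge\tau-(e^q-1)\ge q$. Hence $\mathcal J(z)\le K\eta$ for every $z$.

Write $z_j=z_j(w)$. A point with $w\ge z_n$ satisfies one of two conditions:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $|w-z_j|\le q$ for some $j\le n$;
\item $z_{j+1}<w<z_j$ and $q<z_j-z_{j+1}$ for some $j<n$.
\end{itemize}
The set $\{z_{j+1}<w<z_j\}$ has measure at most $p_{j+1}-p_j$. By \eqref{eq:p} and Lemma~\ref{lem:shell},
\[
\int_{w\ge z_n}q\le\sum_{j\le n}\mathcal J(z_j)+\sum_{j<n}(z_j-z_{j+1})(p_{j+1}-p_j)\le(3n+1)K\eta .
\]
The same bound holds for $-w$. The resulting superlevel and sublevel sets of $w$ each have measure at least $3/4$, so they meet, and therefore cover $\X$. We conclude that $\|\gamma-\pi\|_{\mathrm{TV}}=\int\tau\mu\le8K^2(3n+1)\eta$.
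\end{proof}

\section{Analytical Properties of the Tilting Map}\label{app:local}

A perturbation argument in the uniform norm would lose a factor $A$ at each use of $R_\pi$. We introduce a norm in which this factor is paid only once.

Let $\pi$ be one of the exact couplings $\pi_t$. View a pair $w=(a,b)$ as a function on the disjoint union $\X\sqcup\X$, and put $H_w=a(x)-b(y)$. Define
\[
E_\pi g=\big(\E_\pi[g\mid x],\E_\pi[g\mid y]\big),\qquad Qw=\big(\E_\pi[b(Y)\mid x],\E_\pi[a(X)\mid y]\big),\qquad \Lop=I-Q .
\]
The operator $Q$ is Markov, with invariant law $\frac12M\pi$. The pairs $\Lop w$ and $E_\pi H_w$ agree up to the sign of the second component. For real $w$ we have $\|H_w\|_\infty\le\osc w\le2\|H_w\|_\infty$. So Proposition~\ref{prop:inf} provides a number $A_*=CA\ge A$, the same for all $t$, with
\begin{equation}\label{eq:osc}
\osc w\le A_*\|\Lop w\|_\infty .
\end{equation}
Let $G=(A_*^{-1}+\Lop)^{-1}=\sum_{j\ge0}(1+A_*^{-1})^{-j-1}Q^j$. Then $G/A_*$ is Markov and $G\Lop=\Lop G=I-G/A_*$. For real or complex pairs $f$ and additive functions $H$, set
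\[
[f]_\pi=\big\|G|f|\big\|_\infty,\qquad \|H\|_\pi=[E_\pi H]_\pi .
\]
The Markov property and invariance give
\begin{equation}\label{eq:mean}
[f]_\pi\le A_*\|f\|_\infty,\qquad A_*|\pi(g)|\le[E_\pi g]_\pi .
\end{equation}

\begin{lemma}[Product estimate]\label{lem:prod}
For complex additive $H,H'$,
\[
\|H\|_\infty\le3\|H\|_\pi,\qquad \big[E_\pi|HH'|\big]_\pi\le12\|H\|_\pi\|H'\|_\pi .
\]
For real $w$, moreover, $\osc w\le3\|H_w\|_\pi$.
\end{lemma}

\begin{proof}
Let $w$ be real and $f=\Lop w$, so that $[f]_\pi=\|H_w\|_\pi$. Since $\Lop(w-Gf)=Gf/A_*$, \eqref{eq:osc} gives $\osc(w-Gf)\le[f]_\pi$. Hence $\osc w\le3[f]_\pi$. Subtract a constant so that $\|w\|_\infty\le\frac32[f]_\pi$. Applying $G$ to the identity $E_\pi(H_w^2)=2w\Lop w-\Lop(w^2)$ gives
\[
GE_\pi(H_w^2)=2G(wf)-w^2+G(w^2)/A_*\le2\|w\|_\infty[f]_\pi+\|w\|_\infty^2\le6[f]_\pi^2 .
\]
For complex $H$, the first claim follows by considering $\operatorname{Re}(e^{i\alpha}H)$ for all real $\alpha$. Adding real and imaginary parts gives $[E_\pi|H|^2]_\pi\le12\|H\|_\pi^2$. Cauchy--Schwarz for the positive operator $GE_\pi$ completes the proof.
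\end{proof}

From now on, $\phi(z)=e^z-1-z$.

\begin{lemma}[Radius of analyticity]\label{lem:holo}
The map $U(f)=\Phi(M\pi+f)-\Phi(M\pi)$ extends holomorphically to complex balanced $f$ with $\|f\|_\infty<r_*:=1/(96KA_*)$. On this ball, $\|U(f)\|_\pi\le2KA_*\|f\|_\infty\le\frac1{48}$.
\end{lemma}

\begin{proof}
The equation $M(\pi e^U)=M\pi+f$ is equivalent to
\[
U=R_\pi f-R_\pi M(\pi\phi(U)).
\]
We have $\|R_\pi f\|_\pi\le KA_*\|f\|_\infty$ and $\|R_\pi M(\pi g)\|_\pi=[E_\pi g]_\pi$. For $|z|,|z'|\le1$ we have $|\phi(z)-\phi(z')|\le(|z|+|z'|)|z-z'|$. By Lemma~\ref{lem:prod}, the right side is a $\frac12$-contraction of the ball $\|U\|_\pi\le\frac1{48}$ into itself. Its fixed point satisfies $\|U\|_\pi\le2\|R_\pi f\|_\pi$. The Picard iterates from $0$ are holomorphic in $f$, are real for real $f$, and converge uniformly. Uniqueness in the Schr\"odinger system identifies the limit for real $f$.
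\end{proof}

\begin{lemma}[Change of base]\label{lem:base}
If $\pi$ and $\hat\pi=\pi e^U$ are two exact couplings with $\|U\|_\pi\le\frac1{48}$, then $\|H\|_{\hat\pi}\le114\|H\|_\pi$ for all $H\in\mathcal H$.
\end{lemma}

\begin{proof}
We have $E_{\hat\pi}H=E_\pi(e^UH)/E_\pi e^U$, and the denominator lies in $[\frac12,2]$. Lemma~\ref{lem:prod} gives $[E_\pi((e^U-1)H)]_\pi\le\frac12\|H\|_\pi$. Hence, for all $H$,
\begin{equation}\label{eq:two}
\tfrac14\|H\|_\pi\le[E_{\hat\pi}H]_\pi\le3\|H\|_\pi .
\end{equation}
Let $f=|E_{\hat\pi}H|$, and let $\bar f$ be its mean under $\frac12M\hat\pi$. Since $M\hat\pi\le2M\pi$, invariance gives $A_*\bar f\le2[f]_\pi$. Write $\hat\Lop,\hat G$ for the operators of $\hat\pi$. The equation $\hat\Lop w=f-\bar f$ has a solution by \eqref{eq:R}, since having mean zero is the balance condition. By \eqref{eq:two}, $\|H_w\|_\pi\le4[f-\bar f]_\pi\le12[f]_\pi$. Therefore
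\[
\hat Gf=w-\hat Gw/A_*+A_*\bar f\le\osc w+2[f]_\pi\le38[f]_\pi\le114\|H\|_\pi .\qedhere
\]
\end{proof}

\section{Global Error Analysis of the Discrete Schemes}\label{app:global}

\subsection{Fitted Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Since $\ETV\le1$, we may assume $A\delta\le c$. Let $\hat m_j=M\gamma_j$ and $r_j=M(\gamma_j\phi(h_j))\ge0$. The pair $\dot m_{t_j}$ is centred, so $\gamma_j(h_j)=0$. The normalising constant of step $j$ is therefore $1+\zeta_j$, with $\zeta_j=\gamma_j(\phi(h_j))\ge0$. Taking marginals in the update gives
\begin{equation}\label{eq:rec}
(1+\zeta_j)\hat m_{j+1}=\hat m_j+\delta\dot m_{t_j}+r_j .
\end{equation}
We prove by induction that $\hat m_j\ge\frac9{10}m_{t_j}$. This holds for $j=0$. Suppose it holds for all $j<k$. For these $j$, Proposition~\ref{prop:inf} gives $\|h_j\|_\infty\le CA\delta\le1$, and so
\[
\zeta_j\le\gamma_j(h_j^2)=\delta\langle\dot m_{t_j},h_j\rangle .
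\]

\noindent\textbf{The potentials.} Write $H_j=\log(\gamma_j/\pi')=a\oplus b$ for $j<k$. Then
\[
a=\log(\hat m_j)_1-\log\int\pi'(\cdot,y)e^{b(y)}\,d\lambda(y).
\]
The first term has $L^1$ norm at most $1+\log2K$, because $(\hat m_j)_1\ge1/(2K)$ is a probability density. The second has oscillation at most $\Lambda D$. The same holds for $b$. Thus $|\langle f,H_j\rangle|\le CL\|f\|_\infty$ for every centred $f$.

\smallskip\noindent\textbf{Summation by parts.} We have $H_0=0$, and $h_j=H_{j+1}-H_j$ up to a constant. Hence
\[
\sum_{j<k}\langle\dot m_{t_j},h_j\rangle=\langle\dot m_{t_{k-1}},H_{k-1}+h_{k-1}\rangle-\sum_{j=1}^{k-1}\langle\dot m_{t_j}-\dot m_{t_{j-1}},H_j\rangle\le CL .
\]
So $\sum_{j<k}\zeta_j\le CL\delta$. The products $P_j=\prod_{i<j}(1+\zeta_i)$ therefore lie in $[1,1+CL\delta]$ for $j\le k$.

\smallskip\noindent\textbf{The marginals.} By \eqref{eq:rec}, the sign of $r_j$ and Assumption~\ref{ass}(ii),
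\[
P_k\hat m_k=m_0+\sum_{j<k}P_j(\delta\dot m_{t_j}+r_j)\ge m_{t_k}-CL\delta .
\]
Thus $\hat m_k\ge(1-CL\delta)m_{t_k}$, with $C$ independent of $k$. This closes the induction. Both $\hat m_k$ and $m_{t_k}$ are pairs of probability densities, so the same inequality gives $\|\hat m_k-m_{t_k}\|_1\le CL\delta$. Proposition~\ref{prop:tv} now yields $\ETV\le CL^2\ell\,\delta$.

\smallskip\noindent\textbf{The uniform bound.} Suppose $A^3\delta\le c$. If $\hat m_j\le2K$, then $\hat m_{j+1}\le2eK$ and $\|r_j-\zeta_j\hat m_{j+1}\|_\infty\le CA^2\delta^2$. By \eqref{eq:rec} and induction, $\|\hat m_k-m_{t_k}\|_\infty\le CA^2\delta$ and $\hat m_k\le2K$ for all $k$. Since $CA^2\delta<r_*$, Lemmas~\ref{lem:holo} and~\ref{lem:prod} give $\Einf\le CA^3\delta$.
\end{proof}

\subsection{Oracle Rates}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
In this proof, write $m_j=m_{t_j}$ and $v_j=\dot m_{t_j}$. We have $\gamma_k\propto\pi_{t_k}e^{S_k}$, where
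\[
S_k=\delta\sum_{j<k}F_{t_j}-\Phi(m_k)+\Phi(m_0).
\]
So $\Einf\le2\max_k\|S_k\|_\infty$. The path need not be smooth, so we expand along its tangent lines.

Put $\rho=r_*/(4K)$, which is a constant times $1/A$. By Lemma~\ref{lem:holo}, $\Phi-\Phi(m_j)$ is holomorphic and bounded by $1$ on the ball of radius $4K\rho$ about $m_j$. By Cauchy's estimate, it is $CA$-Lipschitz on the ball of radius $2K\rho$. Define $p$ by $p+1=\lfloor\rho/(2\delta)\rfloor\ge2$. Then
\begin{equation}\label{eq:fact}
i!\,(\delta/\rho)^{i-1}\le2^{1-i}\qquad(1\le i\le p+1).
\end{equation}
The Bernoulli polynomials satisfy $|B_i(u)|\le i!$ on $[0,1]$. With $B_i=B_i(0)$, the Euler--Maclaurin formula reads
\[
g'(0)=\sum_{i=0}^p\frac{B_i}{i!}\big(g^{(i)}(1)-g^{(i)}(0)\big)+\frac{(-1)^{p+1}}{p!}\int_0^1B_p(u)g^{(p+1)}(u)\,du .
\]
Define
\[
\Psi(m,v)=\sum_{i=0}^p\frac{B_i\delta^i}{i!}\,\partial_z^i\Phi(m+zv)\big|_{z=0},
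\]
and apply the formula to $g(u)=\Phi(m_j+u\delta v_j)$. Cauchy's estimates on discs of radius $\rho$, together with \eqref{eq:fact}, give
\begin{align}
\|\delta F_{t_j}-\Psi(m_j+\delta v_j,v_j)+\Psi(m_j,v_j)\|_\infty&\le(p+1)!\,(\delta/\rho)^{p+1}\le2^{-p}\delta/\rho,\label{eq:em1}\\
\|\Psi(m_j,v_j)-\Phi(m_j)\|_\infty&\le\textstyle\sum_{i=1}^pi!\,(\delta/\rho)^i\le2\delta/\rho .\label{eq:em2}
\end{align}
To pass from one tangent line to the next, consider $\Phi(m_{j+1}+zv_{j+1})-\Phi(m_j+\delta v_j+zv_j)$. For $|z|\le\rho$, its norm is at most $CA(\delta^2+|z|\delta)$. Its Taylor coefficient of order $i\ge1$ is therefore at most $CA\delta\rho^{1-i}$, and
\begin{equation}\label{eq:em3}
\|\Psi(m_{j+1},v_{j+1})-\Psi(m_j+\delta v_j,v_j)\|_\infty\le CA\delta^2\Big(1+\sum_{i=1}^pi!\,(\delta/\rho)^{i-1}\Big)\le CA\delta^2 .
\end{equation}
Sum \eqref{eq:em1} and \eqref{eq:em3} over $j<k$, and use \eqref{eq:em2} at $j=0$ and $j=k$. For some $c'>0$ depending only on $K$, this gives
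\[
\|S_k\|_\infty\le CA\delta+CAe^{-2c'/(A\delta)} .
\]
If $A\log(eA)\delta\le c'$, then $Ae^{-c'/(A\delta)}\le1$. Also $e^{-c'/(A\delta)}\le A\delta/c'$. Hence $\Einf\le CA\delta$. When $A\log(eA)\delta>c$, the stated TV bound is trivial.
\end{proof}

\subsection{The Corrected Update}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\eta_k=\|\log(\gamma_k/\pi_{t_k})\|_{\pi_{t_k}}$, so that $\eta_0=0$. Suppose $\eta_k\le A\delta$. Write $\pi=\pi_{t_{k+1}}$ and $\gamma_k=\pi e^W$. Lemma~\ref{lem:holo} gives $\|\log(\pi/\pi_{t_k})\|_{\pi_{t_k}}\le CA\delta$. Lemma~\ref{lem:base} then gives $\|W\|_\pi\le CA\delta\le\frac1{48}$.

Put $W'=W+h_k$. The definition of $h_k$ says that $E_\pi(e^W(1+W'-W))=1$. Equivalently,
\[
E_\pi W'=E_\pi\big(1-e^W(1-W)\big)-E_\pi\big((e^W-1)W'\big).
\]
For $|z|\le1$ we have $|1-e^z(1-z)|\le z^2$ and $|e^z-1|\le2|z|$. By Lemma~\ref{lem:prod},
\[
\|W'\|_\pi\le12\|W\|_\pi^2+24\|W\|_\pi\|W'\|_\pi,\qquad\text{so}\qquad\|W'\|_\pi\le24\|W\|_\pi^2 .
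\]
By \eqref{eq:mean}, the normalising constant $Z=\pi(e^{W'})$ satisfies
\[
A_*|Z-1|\le\|W'\|_\pi+12\|W'\|_\pi^2\le2\|W'\|_\pi .
\]
The constant function $\log Z$ has norm $A_*|\log Z|\le4\|W'\|_\pi$. Hence $\eta_{k+1}\le5\|W'\|_\pi\le C(A\delta)^2\le A\delta$, which closes the induction.

Lemma~\ref{lem:prod} now gives $\Einf\le CA^2\delta^2$. With $H=\log(\gamma_k/\pi_{t_k})$, the same lemma and \eqref{eq:mean} give
\[
\|\gamma_k-\pi_{t_k}\|_{\mathrm{TV}}=\pi_{t_k}\big((1-e^H)_+\big)\le\pi_{t_k}(H^2)^{1/2}\le(12/A_*)^{1/2}\eta_k\le CA^{3/2}\delta^2 .\qedhere
\]
\end{proof}

\section{Lower Bounds}

We prove Theorem~\ref{thm:lower}. All constants here are absolute, and $\varpi=3.14\ldots$ denotes the circle constant. It suffices to treat the lowest dimension in each case. Indeed, one can append a cube of diameter one with the independent uniform coupling, on which the schemes act trivially.

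Let $I=[0,\varpi]$ and let $\kappa$ be large. Let $X$ be uniform on $I$, and let $T$ be independent with density $\frac12e^{-|t|}$ on $\mathbb R$. Denote by $\omega$ the density of $(X,\arccos\cos(X+T/\kappa))$. It is proportional to $\sum_{j\in\mathbb Z,\pm}e^{-\kappa|x\pm y-2\varpi j|}$. So $\omega$ is symmetric, its marginals are uniform, and $\log\omega$ is $\kappa$-Lipschitz in each variable. Under $\omega$ we have $|X-Y|\le|T|/\kappa$, and
\begin{equation}\label{eq:fold}
\E_\omega[g(Y)\mid x]=\E\,g(x+T/\kappa)\qquad\text{for even $2\varpi$-periodic }g .
\end{equation}
In particular, $\cos(j\,\cdot)$ is an eigenfunction with eigenvalue $(1+j^2\kappa^{-2})^{-1}$.

For any instance, define the centred pair
\[
\Gamma_t=\tfrac12M\big(\pi_t\,(F_t^2-\pi_t(F_t^2))\big).
\]
In the expansions below, the instance is fixed and $\delta\to0$.

\subsection{The Oracle and Corrected Schemes}

On $\X=I$, take $\kappa=\Lambda$ and
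\[
\pi'=(1-\kappa^{-2})\,\omega+\kappa^{-2}\big(1+\tfrac12\cos2x\cos3y\big),\qquad \mu_t=1,\qquad \nu_t=1+(t-t^2/2)\cos y .
\]
Assumption~\ref{ass} holds with $K=2$. Both conditional expectation operators of $\pi'$ multiply $\cos$ by $\varrho=(1-\kappa^{-2})/(1+\kappa^{-2})$. Therefore
\[
F_0=\frac{\cos y-\varrho\cos x}{1-\varrho^2},\qquad F_1=0,\qquad 1-\varrho^2\asymp\kappa^{-2}.
\]

\noindent\textbf{Scheme \eqref{eq:O}.} The Riemann sum error is $\frac\delta2(F_0-F_1)+o(\delta)$. So
\[
\log(\gamma_N/\pi_1)=\tfrac\delta2\big(F_0-\pi_1(F_0)\big)+o(\delta).
\]
The function $\cos y-\varrho\cos x$ has mean $\frac14$ under $\pi_1$. It is at most $\frac18$ on the event $\{\cos x\ge0.9\}$, whose probability is a positive constant. Hence $\pi_1(|F_0-\pi_1(F_0)|)\ge c\kappa^2$, as required.

\smallskip\noindent\textbf{Scheme \eqref{eq:C}.} After one step, $M\gamma_1=m_\delta+\delta^2\Gamma_0+o(\delta^2)$. So
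\[
\log(\gamma_1/\pi_\delta)=\delta^2H+o(\delta^2),\qquad H=R_{\pi'}\Gamma_0 .
\]
We must show that $\|H\|_\infty\ge c\kappa^4$ and $\pi'(|H|)\ge c\kappa^3$. From $|F_0|\le C(1+\kappa^2|x-y|)$ we get $\|\Gamma_0\|_\infty\le C\kappa^2$. Proposition~\ref{prop:inf} then gives $\|H\|_\infty\le C\kappa^4$.

Let $W=\cos3y-\cos3x$, so that $\pi'(W)=0$ and $\pi'(W^2)\le C\kappa^{-2}$. The pairs $M(\omega F_0^2)$ and $M(F_0^2)$ consist of cosine polynomials of degree at most two. So only the term $\cos2x\cos3y$ of $\pi'$ contributes to $\pi'(WF_0^2)$, and
\[
\pi'(WH)=\langle\Gamma_0,W\rangle=\tfrac12\pi'(WF_0^2)=\frac{\varrho^2}{32\kappa^2(1-\varrho^2)^2}\ge c\kappa^2 .
\]
By Cauchy--Schwarz, $c\kappa^6\le\pi'(H^2)=\langle\Gamma_0,H\rangle\le C\kappa^2\|H\|_\infty$. This proves the first bound.

The conditional expectations of $\pi'$ preserve the cosine polynomials of degree at most three, and $\Gamma_0$ is a pair of such polynomials. By injectivity in finite dimension, $H=a(x)-b(y)$ with $a,b$ in this space. Normalise $\int b=0$. Then $\|b\|_\infty\le C\kappa^4$, and
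\[
a=(\Gamma_0)_1+\E_{\pi'}[b(Y)\mid\cdot\,]=b+\mathcal O(\kappa^2).
\]
So $H=b(x)-b(y)+\mathcal O(\kappa^2)$ and $\|b\|_\infty\asymp\kappa^4$. All norms on this space are equivalent, so Taylor's formula gives
\[
\pi'(|H|)\ge\tfrac12\E|b(X)-b(X+T/\kappa)|-C\kappa^2\ge\tfrac1{2\kappa}\|b'\|_1-C\kappa^2\ge c\kappa^3 .
\]

\subsection{The Scheme with Fitted Rates}

Suppose that $\dot m$ is piecewise $C^1$ and $\dot m_0=\dot m_1=0$. By Theorem~\ref{thm:main}(a), $\Einf\to0$, so $h_j/\delta-F_{t_j}\to0$ uniformly. In \eqref{eq:rec} we thus have $r_j-\zeta_j\hat m_{j+1}=\delta^2\Gamma_{t_j}+o(\delta^2)$, uniformly in $j$. The Riemann sum of $\dot m$ has error $o(\delta)$. Therefore
\begin{equation}\label{eq:first}
\log(\gamma_N/\pi_1)=\delta H+o(\delta),\qquad H=R_{\pi_1}\int_0^1\Gamma_t\,dt .
\end{equation}
We construct an instance on $I^2$ with $\pi_1(|H|)\ge c\kappa^2$. A small fast oscillation in the first coordinate creates an error of order $\kappa\delta$ in the marginals. A motion in the second coordinate then leads to a coupling that amplifies this error by $\kappa$.

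\smallskip\noindent\textbf{First coordinate.} Put $\tau=1/\kappa$ and
\[
\Delta(x,t)=\frac{\cos(x+\tau t)-\cos x}{\tau}=-t\int_0^1\sin(x+u\tau t)\,du .
\]
For $\xi\in[0,\frac12]$, define
\[
Z_\xi(x)=\E\,e^{\xi\Delta(x,T)},\qquad \omega_\xi(x,y)=\omega(x,y)\,\frac{e^{\kappa\xi(\cos y-\cos x)}}{Z_\xi(x)} .
\]
By \eqref{eq:fold}, $\omega_\xi$ has first marginal $1$ and second marginal
\[
\nu^\xi(y)=\E\big[e^{-\xi\Delta(y,T)}/Z_\xi(y+\tau T)\big].
\]
We have $|\xi\Delta|\le|T|/2$, and all derivatives of $\Delta$ grow polynomially in $T$. So $Z_\xi$ and $\nu^\xi$ are smooth in $\xi$, in the space variable and in $\tau$, up to $\tau=0$. At $\tau=0$ they equal $(1-\xi^2\sin^2x)^{-1}$ and $1$. Hence $\nu^\xi-1$ and its derivatives in $(\xi,y)$ are $\mathcal O(\tau)$.

Let $S_\xi=\partial_\xi\log\omega_\xi=\kappa(\cos y-\cos x)-\partial_\xi\log Z_\xi(x)$. By \eqref{eq:fold}, the two marginals of $\omega_\xi S_\xi^2$ are smooth in $\tau$ in the same way. At $\tau=0$, both reduce to the variance $\partial_\xi^2\log Z_\xi$. So both equal $V_\xi+\mathcal O(\tau)$, where
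\[
V_\xi(x)=\frac{2\sin^2x\,(1+\xi^2\sin^2x)}{(1-\xi^2\sin^2x)^2}.
\]
Since $V_\xi-2\sin^2$ is a nondecreasing function of $\sin^2$,
\begin{equation}\label{eq:cov}
\int V_\xi\,(\sin^2-\tfrac12)\,d\lambda\ge2\operatorname{Var}_\lambda(\sin^2)=\tfrac14 .
\end{equation}

\noindent\textbf{The path.} Let $p=\lfloor\sqrt\Lambda/2\rfloor$ and $\kappa=p^2$. Put $\xi(t)=\frac12\sin^2(2\varpi pt)$ for $t\le\frac12$, and $\xi(t)=0$ afterwards. Fix a smooth function $\eta:[0,1]\to[0,\frac12]$ equal to $\frac12$ on $[0,\frac12]$ and to $0$ near $1$. Let $\rho_t$ be the tilt of $\omega$ with marginals $(1,1+\eta(t)\cos y)$. Define
\[
\pi_t=\omega_{\xi(t)}(x_1,y_1)\,\rho_t(x_2,y_2).
\]
These are tilts of $\pi'=\pi_0$, and $\pi_1=\omega\otimes\omega$. By the Schr\"odinger system, $\log\rho_0$ is $(2\kappa+1)$-Lipschitz in each variable. So $\log\pi'$ has constant at most $4\kappa\le\Lambda$. Since $\dot\xi$ is continuous and $\tau(\dot\xi^2+|\ddot\xi|)\le C$, Assumption~\ref{ass}(ii) holds with an absolute $K$. Also $\dot m_0=\dot m_1=0$.

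\smallskip\noindent\textbf{The error.} Let $f=\int_0^{1/2}\Gamma_t\,dt$. Then
\[
f=\big(g_1(x_1),\ g_2(y_1)(1+\tfrac12\cos y_2)\big),\qquad g_i=\frac12\int_0^{1/2}\dot\xi^2\Big(V_\xi-\int V_\xi\,d\lambda+\mathcal O(\tau)\Big)dt,
\]
and $\int g_i=0$. Since $\int_0^{1/2}\dot\xi^2=\varpi^2\kappa/4$, we have $\|f\|_\infty\le C\kappa$. By \eqref{eq:cov}, $\int g_2(\sin^2-\frac12)\ge c\kappa$.

Let $H'=R_{\pi_1}f$. For $t\ge\frac12$, the pair $\Gamma_t$ depends only on the second coordinates. Since $\pi_1$ is a product, so does $H-H'$. The function $\bar H=\E_{\pi_1}[H'\mid x_2,y_2]$ is additive, and $\pi_1(\bar H^2)=\langle f,\bar H\rangle=0$. Hence $H'=H-\E_{\pi_1}[H\mid x_2,y_2]$, and $\pi_1(|H'|)\le2\pi_1(|H|)$.

Take $\chi(x)=(\sin^2x_1-\frac12)\cos x_2$ and $W=\kappa(\chi(y)-\chi(x))$. Then $\pi_1(W^4)\le C$, and
\[
\pi_1(WH')=\langle f,W\rangle=\frac\kappa4\int g_2\,(\sin^2-\tfrac12)\ge c\kappa^2 .
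\]
By Proposition~\ref{prop:inf}, $\pi_1(H'^2)=\langle f,H'\rangle\le C\kappa^2\|f\|_\infty^2\le C\kappa^4$. H\"older's inequality gives
\[
c\kappa^2\le\pi_1(W^4)^{1/4}\,\pi_1(H'^2)^{1/4}\,\pi_1(|H'|)^{1/2}\le C\kappa\,\pi_1(|H'|)^{1/2}.
\]
So $\pi_1(|H|)\ge c\kappa^2$. With \eqref{eq:first}, this completes the proof of Theorem~\ref{thm:lower}.\qed

\section{Stability of the Regression Field}

We use Gaussian concentration \cite{BL} in the following form. Let $P_0$ be a Gaussian law with covariance $\tau^2I$, conditioned on a convex set. If $g$ is $a$-Lipschitz, then $\E_{P_0}e^{g-\E_{P_0}g}\le e^{a^2\tau^2/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:field}]
By symmetry and translation, assume $s\le\frac12$ and $0\in\X$. Let $P$ and $P'$ be the laws of $(X,Y)$ given $I_s=z$ under $\pi=\pi_{t_k}$ and under $\gamma_k$. Then $|dP'/dP-1|\le e^{2\Einf}-1\le7\Einf$. By \eqref{eq:beta}, for every unit vector $u$ and every real $\alpha$,
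\begin{equation}\label{eq:post}
\big|u\cdot(\beta_s[\gamma_k]-\beta_s[\pi])(z)\big|\le7\Einf\Big(D+\frac1{2s}\E_P|u\cdot X-\alpha|\Big).
\end{equation}
Expand the square in the Gaussian likelihood. The law of $X$ under $P$ is then proportional to $\mu_{t_k}e^VP_0$. Here $P_0$ is a Gaussian with variance $\tau^2=\sigma^2s/(1-s)$, conditioned on $\X$, and
\[
V(x)=\log\int\pi(y|x)\,e^{-x\cdot y/\sigma^2}\psi(y)\,d\lambda(y)
\]
for a positive function $\psi$. So $V$ is Lipschitz with constant $\Lambda'=2\Lambda+D/\sigma^2$.

Let $P_1\propto e^VP_0$, $\alpha=\E_{P_0}[u\cdot X]$ and $b=\Lambda'+1/\tau$. Jensen's inequality gives $dP_1/dP_0\le e^{V-\E_{P_0}V}$. Concentration then gives $\E_{P_1}e^{b|u\cdot X-\alpha|}\le2e^{2b^2\tau^2}$. By Jensen's inequality again,
\[
\E_{P_1}|u\cdot X-\alpha|\le\frac{\log2}{b}+2b\tau^2\le3\tau+2\Lambda'\tau^2 .
\]
The law of $X$ under $P$ is at most $K^2P_1$. Therefore
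\[
\frac1{2s}\E_P|u\cdot X-\alpha|\le K^2\Big(\frac{3\sigma}{2\sqrt{s(1-s)}}+4\sigma^2\Lambda+2D\Big).
\]
Substituting this into \eqref{eq:post} proves the theorem.
\end{proof}

\end{document}
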